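# Approximations of Nash equilibria below the uniform error: Gaussian and sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract** A Nash equilibrium is usually approximated by approximating the game uniformly and solving the result. We show that with random data one can do much better than the uniform error, without monotonicity, uniqueness, or regularity of the equilibrium. The games have compact convex strategy sets, costs convex in each player's own variable, and continuous partial gradients. Suppose these gradients are known affine functions of $m$ parameters observed in Gaussian noise of known covariance, with pointwise error $\sigma$ and uniform error $\Gamma$. Then some estimator has mean squared equilibrium residual $O(\min\{\sigma^2\log 2m,\ \sigma\Gamma\})$, whereas solving the observed game can give order $\Gamma^2\asymp m\sigma^2$. For $\ell$ independent samples and normalized gradients we obtain $O(\log(2m)/\ell)$ in two models: affine dependence on $m$ independent bounded variables, and $m$ known scenarios with unknown probabilities, where $\ell\ge66m\log 2m$. The sample average approximation can have error of order $m/\ell$ in both. For bounded Lipschitz scenario gradients in dimension $n$, with an arbitrary law, the factor $n$ of the uniform bound improves to $\sqrt n$ for sufficiently large $\ell$. The estimators are obtained from a minimax theorem and are not claimed to be computationally efficient.

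**Keywords** Nash equilibria · Stochastic variational inequalities · Sample average approximation · Uniform convergence · Minimax estimation

## 1 Introduction

The approximation of stochastic equilibrium problems rests on uniform laws of large numbers. Gürkan, Özge and Robinson [11] justified the sample-path method for variational inequalities through continuous convergence. Gürkan and Pang [12] asked which modes of convergence of the players' costs force approximate equilibria to converge. They introduced multi-epiconvergence, related it to equicontinuity in the rivals' variables, and measured inexact equilibria by a regularized Nikaido–Isoda function. Quantitative results for sampled problems, based on uniform exponential convergence, appear in [20,25]. In these analyses the approximation must be accurate along every sequence of rival strategies, because the equilibrium depends on the sample and may settle where the sampling error is worst.

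For convex optimization this price need not be paid. Stochastic approximation attains the order of the error at a single point [18], and even empirical minimizers need fewer samples than uniform convergence does [2]. Dimension-free bounds extend to monotone variational inequalities [13], and gradient schemes handle certain nonmonotone games under structural hypotheses [24]. Near a fixed regular solution the sample average approximation (SAA) is asymptotically optimal [4], but this statement is local. For general convex games we know of no guarantee better than the uniform error. Is the uniform error the price of equilibrium, or only the price of solving the approximate game?

In the models studied here it is the latter. The paper makes three contributions.

First, suppose that $m$ unknown parameters enter the players' gradients affinely and are observed in Gaussian noise of known covariance. Then an equilibrium can be estimated with a residual within a factor $6\sqrt{\log 2m}$ of the pointwise error (Theorem 1). The uniform error can be $\sqrt m$ times the pointwise error.

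Second, in the same model the residual can be made as small, up to a constant, as the geometric mean of the pointwise and uniform errors (Theorem 2). This bound does not involve $m$, and it extends to Gaussian random fields.

Third, we transfer these bounds to non-Gaussian samples. With $m$ independent bounded variables entering affinely, a residual $\varepsilon$ needs $O(\varepsilon^{-2}\log 2m)$ samples, while SAA can need order $m\varepsilon^{-2}$. With $m$ known scenarios, $O((m+\varepsilon^{-2})\log 2m)$ samples suffice (Theorem 4). For bounded Lipschitz scenario gradients with an arbitrary law, we obtain an asymptotic square-root improvement in the dimension (Theorem 5).

The estimators deliberately discard part of the data and then solve one equilibrium problem. The principle that limiting information controls selection bias comes from adaptive data analysis [5,19], whose Bayesian form was studied by Elder [8]. Further sources are credited where they are used. Throughout, $C$ denotes a universal constant whose value may change.

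## 2 Estimation of Nash equilibria: the sequential approach

There are $N$ players. Player $\nu$ chooses $x^\nu$ in a nonempty compact convex set $X^\nu$ and has a cost $\theta_\nu(x)$ that is convex and differentiable in $x^\nu$. Put $X\equiv\prod_\nu X^\nu\subset\mathbb R^n$, and assume that the VI function $F\equiv(\nabla_{x^\nu}\theta_\nu)_{\nu=1}^N$ is continuous on $X$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

With $\mathcal N_X(x)$ the normal cone, define the *residual*
$$r(x;F)\equiv\operatorname{dist}\bigl(0,\ F(x)+\mathcal N_X(x)\bigr).$$
It vanishes exactly at the Nash equilibria. It is lower semicontinuous in $x$ and satisfies
$$r(x;F)\le\|F(x)\|,\qquad |r(x;F)-r(x;F')|\le\|F(x)-F'(x)\|. \tag{1}$$
The residual controls the inexactness criterion of [12],
$$\chi_c(x)\equiv\sum_{\nu=1}^N\max_{y^\nu\in X^\nu}\Bigl[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})-\frac c2\|x^\nu-y^\nu\|^2\Bigr].$$
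Indeed, $F(x)^T(x-y)\le r(x;F)\|x-y\|$ for all $y\in X$. Convexity then gives
$$\chi_c(x)\le\frac{r(x;F)^2}{2c}\quad(c>0),\qquad \chi_0(x)\le\operatorname{diam}(X)\,r(x;F).$$
Thus each bound below also bounds the players' total gain from unilateral deviations.

In Sects. 2 and 3 we use the following model. The VI function and the observation are
$$F_u(x)=b(x)+A(x)u,\qquad Y=u+Z,\qquad Z\sim N(0,I_m). \tag{2}$$
The maps $b:X\to\mathbb R^n$ and $A:X\to\mathbb R^{n\times m}$ are known and continuous, and $u\in\mathbb R^m$ is unknown. Any known nonsingular noise covariance can be absorbed into $A$. The *pointwise error* $\sigma$ and the *uniform error* $\Gamma$ of the approximation $F_Y$ are given by
$$\sigma^2\equiv\max_{x\in X}\mathbb E\|A(x)Z\|^2=\max_{x\in X}\|A(x)\|_F^2,\qquad \Gamma^2\equiv\mathbb E\max_{x\in X}\|A(x)Z\|^2 .$$
They satisfy $\sigma\le\Gamma\le\sqrt m\,\sigma$.

For every $v\in\mathbb R^m$ the equation $r(x;F_v)=0$ has a solution, whether or not $F_v$ comes from a convex game [9, Corollary 2.2.5]. The solution map has a closed graph, so it has a Borel selection $x(v)$. By (1),
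$$r(x(v);F_u)\le\|A(x(v))(u-v)\|. \tag{3}$$
The customary choice $x(Y)$ therefore has mean squared residual at most $\Gamma^2$. Section 5 shows that this order can be reached.

**Definition** An *estimator* is a possibly randomized Borel rule assigning a point $\widehat x\in X$ to the data. A number $\rho$ is *attainable* in model (2) if some estimator satisfies $\mathbb E\,r(\widehat x;F_u)^2\le\rho$ for every $u\in\mathbb R^m$.

A standard argument allows us to treat $u$ as random.

**Lemma 1** *Suppose that for every finitely supported prior law of $u$, with $u$ independent of $Z$, some estimator satisfies $\mathbb E\,r(\widehat x;F_u)^2\le\rho$. Then $\rho$ is attainable.*

*Proof* Estimators are Markov kernels from $\mathbb R^m$ to the compact set $X$. Up to Lebesgue null sets, they form a convex weak\* compact subset of the dual of $L^1(\mathbb R^m;C(X))$. The risk at a fixed $u$ is affine on this set. It is also lower semicontinuous, because $r(\cdot;F_u)^2$ is an increasing limit of continuous functions.

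By the minimax theorem [10], for each finite set of parameters some estimator has risk at most $\rho$ at all of them. Hence the closed sets $\{\text{risk at }u\le\rho\}$, $u\in\mathbb R^m$, have the finite intersection property, and so they have a common point. □

Fix a prior, and let $V$ be a *randomized statistic*, that is, a function of $Y$ and of independent random numbers. We shall use (3) with $v=\mathbb E[u\mid V]$. The matrix $A(x(v))$ can then depend on $V$ arbitrarily, so we need $\operatorname{Cov}(u\mid V)$ to be small in all directions at once.

For $V=Y$ one has $\mathbb E\operatorname{Cov}(u\mid Y)\preceq I$. Bounds of this kind underlie the measure decompositions of Eldan [7] and of El Alaoui and Montanari [6], but they do not control a direction chosen after seeing $Y$. The next result puts the norm inside the expectation. Its construction is a discrete, controlled form of stochastic localization, and its use of Lieb's theorem follows Tropp [22].

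**Proposition 1** *For every finitely supported prior on $\mathbb R^m$ there is a randomized statistic $V$ of $Y$ such that*
$$\mathbb E\,\|\operatorname{Cov}(u\mid V)\|\le36\log 2m .$$

*Proof* Put $\Lambda\equiv\log(6m^3)$ and $w\equiv u/\sqrt{\Lambda+2}$.

*Step 1: drawing measurements from $Y$.* We maintain a list $\mathcal H$ of measurements, a matrix $R$ determined by $\mathcal H$, and a vector $\zeta$ whose law given $(w,\mathcal H)$ is $N(Rw,R)$. Initially $\mathcal H$ is empty, $R=(\Lambda+2)I$, and $\zeta=\sqrt{\Lambda+2}\,Y$.

Suppose that $R\succeq I$ and that $e$ is a unit vector determined by $\mathcal H$. With a fresh $g\sim N(0,1)$, set
$$y\equiv e^TR^{-1}\zeta+\sqrt{1-e^TR^{-1}e}\;g,\qquad \zeta^+\equiv\zeta-ye,\qquad R^+\equiv R-ee^T .$$
Given $(w,\mathcal H)$, the pair $(y,\zeta)$ is Gaussian, with $y\sim N(e^Tw,1)$ and $\operatorname{Cov}(\zeta,y)=e$. Hence $\zeta^+$ is conditionally independent of $y$ and has law $N(R^+w,R^+)$. We append $y$, and nothing else, to $\mathcal H$.

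So, as long as $R\succeq I$, we can measure $w$ along an adaptively chosen direction with fresh standard normal noise.

*Step 2: the rule.* First measure along the $m$ coordinate directions. This gives $Y^0\sim N(w,I)$ and leaves $R=(\Lambda+1)I$.

Let $\mathcal H_k$ be the list after $k$ further measurements, and let $\Sigma_k\equiv\operatorname{Cov}(w\mid\mathcal H_k)$. Let $Q_k$ be the sum of the matrices $ee^T$ over these $k$ measurements. Stop at the first index $T$ with
$$\|\Sigma_T\|\le5\qquad\text{or}\qquad\|Q_T\|>\Lambda .$$
Until then, measure along a unit eigenvector for the largest eigenvalue of $\Sigma_k$, chosen measurably. For $k<T$ we have $R=(\Lambda+1)I-Q_k\succeq I$, so Step 1 applies. Since $\operatorname{tr}Q_k=k$, the time $T$ is bounded. Put $V\equiv\mathcal H_T$.

*Step 3: a supermartingale.* Define
$$\Phi_k\equiv\operatorname{tr}\exp\bigl(Q_k+\log(I+\Sigma_k)\bigr).$$
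Let $k<T$, and let $e$ be the chosen eigenvector, with eigenvalue $\lambda>5$. The error covariance of a conditional mean is dominated by that of the best affine predictor. Therefore
$$\mathbb E[\Sigma_{k+1}\mid\mathcal H_k]\preceq\Sigma_k-\frac{\lambda^2}{1+\lambda}ee^T .$$
Lieb's theorem [14] states that $S\mapsto\operatorname{tr}\exp(H+\log S)$ is concave on positive definite matrices, for each symmetric $H$. This function is also nondecreasing, because the logarithm is operator monotone and $\operatorname{tr}\exp$ is monotone. Since $Q_{k+1}=Q_k+ee^T$ is determined by $\mathcal H_k$, and $e$ is an eigenvector of $\Sigma_k$, Jensen's inequality yields
$$\mathbb E[\Phi_{k+1}\mid\mathcal H_k]\le\operatorname{tr}\exp\Bigl(Q_k+\log(I+\Sigma_k)+\Bigl[1-\log\frac{(1+\lambda)^2}{1+2\lambda}\Bigr]ee^T\Bigr)\le\Phi_k .$$
The last step uses $(1+\lambda)^2/(1+2\lambda)\ge(1+\lambda)/2>3$. It follows that
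$$\mathbb E\Phi_T\le\mathbb E\Phi_0=m+\mathbb E\operatorname{tr}\Sigma_0\le m+\mathbb E\|w-Y^0\|^2=2m .$$

*Step 4: conclusion.* Let $B\equiv\{\|Q_T\|>\Lambda\}$. Since $\Phi_T\ge\operatorname{tr}\exp Q_T$, we have $\mathbb P(B)\le2m\exp(-\Lambda)=1/(3m^2)$. Both $B$ and $Y^0$ are determined by $V$, so
$$\mathbb E[\|\Sigma_T\|\mathbf 1_B]\le\mathbb E[\|w-Y^0\|^2\mathbf 1_B]\le\bigl(3m^2\,\mathbb P(B)\bigr)^{1/2}\le1 .$$
Outside $B$ we have $\|\Sigma_T\|\le5$. Hence $\mathbb E\|\operatorname{Cov}(u\mid V)\|\le6(\Lambda+2)\le36\log 2m$. □

**Theorem 1** *In model (2), the bound $36\,\sigma^2\log 2m$ is attainable.*

*Proof* Fix a finitely supported prior and take $V$ from Proposition 1. Put $\widehat x\equiv x(\mathbb E[u\mid V])$. This point is determined by $V$, so (3) gives
$$\mathbb E[r(\widehat x;F_u)^2\mid V]\le\operatorname{tr}\bigl(A(\widehat x)\operatorname{Cov}(u\mid V)A(\widehat x)^T\bigr)\le\sigma^2\|\operatorname{Cov}(u\mid V)\| .$$
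Take expectations and apply Lemma 1. □

**Remark 1** The bound involves neither $N$, nor $n$, nor any modulus of continuity of $b$ and $A$. In the worst case it is optimal up to the logarithm. To see this, take $X=[-1,1]$ and $F_u(x)=x-\sigma u$ with $\sigma\le1/2$. Every $x$ has residual at least $\sigma$ for one of $u=\pm1$. The laws $N(\pm1,1)$ cannot be distinguished with error probability below a fixed constant.

## 3 The rate–distortion approach

Theorem 1 gains nothing when $m$ is exponentially large, as it is when $F$ is tabulated on a fine grid. We now choose $V$ by a single optimization and obtain bounds free of $m$. The following lemma is the classical optimality condition of rate–distortion theory [1] and of maximum likelihood for mixtures [15].

**Lemma 2** *Fix a finitely supported prior. Let $\kappa(z)$ be $\exp(-\beta\|z\|^2/2)$ with $\beta>0$, or $\exp(-\|z\|_1)$. There is a probability measure $\mu$ on $\mathbb R^m$ with the following property. If, given $Y=y$, the statistic $V$ is drawn with $\mu$-density*
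$$q(v\mid y)\equiv\frac{\kappa(y-v)}{D(y)},\qquad D(y)\equiv\int\kappa(y-v)\,\mu(dv),$$
*then almost surely*
$$\mathbb E\Bigl[\frac{\kappa(Y-V-t)}{\kappa(Y-V)}\Bigm|V\Bigr]\le1\qquad\forall\,t\in\mathbb R^m. \tag{4}$$

*Proof* Maximize $\mathbb E\log D(Y)$ over measures $\mu$ of mass at most one. This set is vaguely compact. The objective is upper semicontinuous by Fatou's lemma, since $\kappa\le1$ is continuous and vanishes at infinity. It is finite at a point mass. So a maximizer exists, and by scaling it has mass one.

Put $G(v)\equiv\mathbb E[\kappa(Y-v)/D(Y)]$. By monotone convergence, the directional derivative of the objective toward the point mass at $v$ is $G(v)-1$. Thus $G\le1$ everywhere. Since $\int G\,d\mu=1$, we have $G=1$ $\mu$-almost everywhere. By Bayes' formula, the left side of (4) is $G(V+t)/G(V)$. □

Inequality (4) makes $V$ close to $Y$ in every direction, even after conditioning on $V$. It remains to control the noise $Z$ in the directions selected by $V$.

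We use the following consequence of Talagrand's majorizing measure theorem [21]; see also [23, Sect. 8.6]. There is a universal constant $C_0$ such that, whenever $\mathbb E\exp(t^T\xi)\le\exp(\|t\|^2/2)$ for all $t\in\mathbb R^m$, every seminorm $|\cdot|_*$ satisfies
$$\mathbb E|\xi|_*^2\le C_0^2\,\mathbb E|Z|_*^2 . \tag{5}$$

**Theorem 2** *In model (2), the bound $C\sigma\Gamma$ is attainable.*

*Proof* We may assume $\sigma>0$. Fix a finitely supported prior. Apply Lemma 2 with the Gaussian kernel and $\beta\equiv\sigma/\Gamma$. Put $\widehat x\equiv x(V)$ and $A_v\equiv A(x(v))$. By (3),
$$r(\widehat x;F_u)\le\|A_V(Y-V)\|+\|A_VZ\| . \tag{6}$$

Let $\xi\equiv\sqrt\beta\,(Y-V)$. Inequality (4) says that $\mathbb E[\exp(t^T\xi)\mid V]\le\exp(\|t\|^2/2)$ for all $t$. Expanding at $t=0$ gives $\mathbb E[\xi\xi^T\mid V]\preceq I$. Hence
$$\mathbb E\|A_V(Y-V)\|^2\le\sigma^2/\beta=\sigma\Gamma . \tag{7}$$

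Let $|z|_*\equiv\max_{x\in X}\|A(x)z\|$ and $\bar v(y)\equiv\mathbb E[V\mid Y=y]$. By (5), $\mathbb E|Y-V|_*^2\le C_0^2\Gamma^2/\beta$. By Jensen's inequality, the same bound holds for $Y-\bar v(Y)$. Therefore
$$\bigl(\mathbb E|V-\bar v(Y)|_*^2\bigr)^{1/2}\le2C_0\Gamma/\sqrt\beta . \tag{8}$$

Next set $M(y)\equiv\int A_v^TA_v\,q(v\mid y)\,\mu(dv)$. This matrix function is bounded and smooth, and
$$\nabla_y\,q(v\mid y)=\beta\,(v-\bar v(y))\,q(v\mid y).$$
The inequality $\int q\log q\,d\mu\ge0$ gives
$$\int\|v-y\|^2q(v\mid y)\,\mu(dv)\le-\frac2\beta\log D(y)=O(1+\|y\|^2).$$
So the first derivatives of $M$ grow at most linearly, and we may integrate by parts in $Z$, conditionally on $u$. With $\eta^2\equiv\mathbb E\|A_VZ\|^2$, this yields
$$\eta^2=\mathbb E[Z^TM(u+Z)Z]=\mathbb E\|A_V\|_F^2+\beta\,\mathbb E\bigl[(A_V(V-\bar v(Y)))^TA_VZ\bigr].$$
By (8) and the Cauchy–Schwarz inequality, $\eta^2\le\sigma^2+2C_0\sqrt\beta\,\Gamma\eta$. Hence
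$$\eta\le\sigma+2C_0\sqrt{\sigma\Gamma}\le(1+2C_0)\sqrt{\sigma\Gamma}.$$
Combine this with (6) and (7), and apply Lemma 1. □

### 3.1 Pointwise versus uniform errors

Because Theorem 2 does not involve $m$, it extends to games with no parametric form.

For $\delta>0$, choose distinct nodes $x_1,\dots,x_J\in X$ and a continuous partition of unity $\psi_1,\dots,\psi_J$ on $X$ such that $\psi_j(x)=0$ whenever $\|x-x_j\|>\delta$. For a map $g$ defined at the nodes, write
$$\Pi g(x)\equiv\sum_j\psi_j(x)\,g(x_j).$$

**Corollary 1** *Let $\mathcal F$ be a known equicontinuous family of VI functions on $X$. Let $W$ be a centered Gaussian random element of $C(X;\mathbb R^n)$ with known law, and put*
$$\sigma^2\equiv\max_x\mathbb E\|W(x)\|^2,\qquad\Gamma^2\equiv\mathbb E\max_x\|W(x)\|^2 .$$
*There is an estimator based on $F+W$ such that $\mathbb E\,r(\widehat x;F)^2\le C\sigma\Gamma$ for every $F\in\mathcal F$. The constant does not depend on $\mathcal F$.*

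*Proof* We may assume $\sigma>0$. Choose $\delta$ so that $\max_x\|F(x)-\Pi F(x)\|\le\sigma$ for all $F\in\mathcal F$. Keep only the observed values at the nodes. Add a small independent Gaussian vector to them, so that the total noise covariance $K$ is nonsingular.

Multiplying by $K^{-1/2}$ gives model (2), with $b=0$, $A(x)z=\Pi(K^{1/2}z)(x)$ and $F_u=\Pi F$. Since $\Pi$ takes convex combinations, the two errors of this model are at most $2\sigma$ and $2\Gamma$ when the added noise is small enough. Apply Theorem 2 and (1). □

The conditions of [12] require the approximating functions to converge along moving sequences of strategies. In Corollary 1 the uniform error may stay away from zero, or even grow, provided $\sigma\Gamma\to0$. The rate is the same however sharply a player's cost depends on the rivals.

When each strategy profile involves few parameters, the pointwise order itself is attainable. Let $A_j(x)$ be the $j$th column of $A(x)$, and put $\sigma_1\equiv\max_x\sum_j\|A_j(x)\|$.

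**Theorem 3** *In model (2), the bound $C\sigma_1^2$ is attainable. In particular, if every $A(x)$ has at most $s$ nonzero columns, then $Cs\sigma^2$ is attainable.*

*Proof* Fix a finitely supported prior and apply Lemma 2 with $\kappa(z)=\exp(-\|z\|_1)$. In (4), take $t$ to be $\pm\tau$ times the $j$th coordinate vector, with $\tau>0$. This gives $\mathbb P(|Y_j-V_j|\ge\tau\mid V)\le2\exp(-\tau)$. Hence $\mathbb E[(Y_j-V_j)^2\mid V]\le4$.

Changing $y_j$ by $z$ changes $\log q(v\mid y)$ by at most $2|z|$. This is the stability property of the exponential mechanism [17]. Condition on $u$, on $V$ and on the other coordinates of $Z$. Bayes' formula then gives, with $g\sim N(0,1)$,
$$\mathbb E[Z_j^2\mid V]\le\frac{\mathbb E[g^2\exp(2|g|)]}{\mathbb E\exp(-2|g|)} .$$
So $\mathbb E[(u_j-V_j)^2\mid V]\le C$ for every $j$. By (3) and the conditional Minkowski inequality, $\mathbb E\,r(x(V);F_u)^2\le C\sigma_1^2$. Apply Lemma 1. The last assertion follows from $\sigma_1^2\le s\sigma^2$. □

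## 4 Sampled games

Now let $F(x)=\mathbb E f(x,\omega)$, where $f(\cdot,\omega)$ is the VI function of scenario $\omega$. The law of $\omega$ is unknown, and we observe independent copies $\omega^1,\dots,\omega^\ell$.

We want to treat sample sizes far below the number of random variables, so a multivariate central limit theorem is not enough. Instead, we convert counts into Gaussian variables with exponentially small error, at the cost of a constant factor in the variance. Comparisons of multinomial and Gaussian experiments are classical; see [3]. The device of truncating a signed kernel is used in [16].

**Lemma 3** *For each $\lambda>0$ there is a Markov kernel from the nonnegative integers to $\mathbb R$ that, for every $a\in[0,\lambda]$, maps the Poisson law of mean $a$ to within $4e^{-\lambda}$ of $N(a,64\lambda)$ in total variation.*

*Proof* Let $s^2\equiv64\lambda$, let $\varphi$ be the density of $N(0,s^2)$, and write $t\equiv1+y/s^2$. Define rescaled Hermite polynomials $h_k$ by
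$$\exp\Bigl(at-\frac{a^2}{2s^2}\Bigr)=\sum_{k\ge0}h_k(t)\frac{a^k}{k!}.$$
For $a\ge0$ they satisfy
$$\sum_k|h_k(t)|\frac{a^k}{k!}\le\exp\Bigl(a|t|+\frac{a^2}{2s^2}\Bigr). \tag{9}$$
Put $\pi_k(a)\equiv e^{-a}a^k/k!$ and $\varphi_k(y)\equiv\varphi(y)h_k(t)$. Then
$$\varphi(y-a)=\sum_k\pi_k(a)\varphi_k(y).$$
By (9) we may integrate term by term. Comparing coefficients shows that $\int\varphi_k=1$.

Let $n_k$ be the mass of the negative part of $\varphi_k$. Our kernel sends $k$ to the probability density $\varphi_k^+/(1+n_k)$, which is at $L^1$ distance $2n_k$ from $\varphi_k$. Its total variation error is therefore at most $\sum_k\pi_k(a)n_k$.

We have $h_0=1$, $h_1=t$ and $h_{k+1}=th_k-(k/s^2)h_{k-1}$. Suppose that $t\ge1/2$, $k\le4\lambda$ and $h_k\ge(t/2)h_{k-1}>0$. Then
$$h_{k+1}\ge\Bigl(t-\frac1{8t}\Bigr)h_k\ge\frac t2h_k .$$
By induction, $\varphi_k(y)$ can be negative only if $k>4\lambda$ or $t<1/2$.

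Under $\varphi$ the variable $t$ has law $N(1,s^{-2})$. Hence $\mathbb E e^{2a|t|}\le2e^{2a+2a^2/s^2}$ and $\mathbb P(t<1/2)\le e^{-8\lambda}$. For the terms with $k>4\lambda$, use (9) with $2a$ in place of $a$. For the region $t<1/2$, use (9) and the Cauchy–Schwarz inequality. This gives
$$\sum_k\pi_k(a)n_k\le2^{1-4\lambda}e^{a+4a^2/s^2}+\sqrt2\,e^{3a^2/(2s^2)-4\lambda}\le4e^{-\lambda},$$
because $a\le\lambda$ and $a^2/s^2\le\lambda/64$. □

We shall also use the fact that a Poisson variable of mean $k/4$ exceeds $k$ with probability at most $2^{-k}e^{k/4}\le e^{-k/4}$.

**Lemma 4** *Let $p$ be an unknown probability vector on $\{1,\dots,m\}$, and let $k\ge32m\log 2m$ be an integer. From $2k$ independent draws one can generate a positive vector $\bar p$ with $\sum_i\bar p_i=3$, and a vector $Y$, such that with probability at least $1-24/k$,*
$$Y_i=p_i+16\sqrt{\bar p_i/k}\;Z_i,\qquad i=1,\dots,m. \tag{10}$$
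*Here $Z\sim N(0,I_m)$ is defined on an enlarged probability space and is independent of $\bar p$.*

*Proof* Let $\widehat p$ be the empirical law of the first $k$ draws, and put $\bar p_i\equiv2\widehat p_i+1/m$. The event $p_i>\bar p_i$ requires $p_i>1/m$ and $\widehat p_i<p_i/2$. By Chernoff's bound it has probability at most $e^{-k/(8m)}$.

Next use a Poisson number of further draws, with mean $\lambda\equiv k/4$. The available draws run out with probability at most $e^{-k/4}$. With an unlimited supply, the counts are independent Poisson variables with means $\lambda p_i$. Apply Lemma 3 to the $i$th count with parameter $\lambda\bar p_i$, and divide the result by $\lambda$.

By a maximal coupling given $\bar p$, the probability that (10) fails is at most
$$me^{-k/(8m)}+e^{-k/4}+4me^{-k/(4m)}\le6me^{-k/(8m)}\le24/k .$$
The last step uses $e^{-k/(16m)}\le\min\{(2m)^{-2},\,16m/k\}$. □

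**Theorem 4** *Assume one of the following two conditions.*

(a) *$f(x,\omega)=b(x)+A(x)\omega$, where $b$ and $A$ are known and continuous and $\|A(x)\|_F\le1$. The components of $\omega\in[-1,1]^m$ are independent, and $\|F(x)\|\le1$ on $X$.*

(b) *$\omega$ takes values in $\{1,\dots,m\}$, the maps $f(\cdot,i)$ are known and continuous with $\|f(x,i)\|\le1$, and $\ell\ge66m\log 2m$.*

*Then there is an estimator, not depending on the law of $\omega$, such that*
$$\mathbb E\,r(\widehat x;F)^2\le\frac{C\log 2m}{\ell}.$$

*Proof* In both cases $r(\cdot;F)\le1$. An event of probability $\alpha$ therefore contributes at most $\alpha$ to the risk.

(a) We may assume $\ell\ge8\log 2m$, since otherwise the claim is trivial. Put $u\equiv\mathbb E\omega$ and $\lambda\equiv\ell/4$. For each $j$, draw an independent Poisson number $\ell_j$ of mean $\lambda$. For each $i\le\ell_j$, toss a coin with success probability $(1+\omega_j^i)/2$, and count the successes.

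With an unlimited sample, these $m$ counts are independent Poisson variables with means $\lambda(1+u_j)/2$. Apply Lemma 3 to each count, multiply by $2/\lambda$ and subtract one. Allowing for the events $\ell_j>\ell$, the resulting vector is within
$$5me^{-\ell/4}\le20/\ell$$
of $N(u,1024\,I/\ell)$ in total variation. After rescaling, the latter law is model (2) with $\sigma^2\le1024/\ell$. Apply Theorem 1.

(b) Apply Lemma 4 with $k=\lfloor\ell/2\rfloor$. We have $F=\sum_ip_if(\cdot,i)$. Given $\bar p$, which takes finitely many values, (10) rescales to model (2) with
$$\sigma^2=\frac{256}k\max_x\sum_i\bar p_i\|f(x,i)\|^2\le\frac{768}k .$$
Apply Theorem 1 again. □

### 4.1 Arbitrary scenario distributions

We now drop all assumptions on the form of the randomness. For bounded $L$-Lipschitz scenario gradients, the uniform law of large numbers bounds the mean squared residual of SAA by $Cn\log(2L)/\ell$. For large $\ell$, the factor $n\log 2L$ can be replaced by its square root.

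**Theorem 5** *For all $n\ge1$ and $L\ge1$ there is a number $\ell_0(n,L)$ with the following property. Let $X\subset\mathbb R^n$ lie in the ball of radius $2$, and let $\ell\ge\ell_0$. There is an estimator, based on $f(\cdot,\omega^1),\dots,f(\cdot,\omega^\ell)$, such that*
$$\mathbb E\,r(\widehat x;F)^2\le\frac{C\sqrt{n\log 2L}}{\ell}$$
*for every law under which $f(\cdot,\omega)$ is $L$-Lipschitz and bounded in norm by one.*

*Proof* We use the following case of Dudley's inequality [23, Sect. 8.1]. Let $(\xi_t)$ be a centered continuous process indexed by a subset of the ball of radius $3$ in $\mathbb R^d$. Suppose its values are sub-Gaussian with parameter $a$, and its increments with parameter $a'\|t-t'\|$, where $a'\ge a$. Then
$$\mathbb E\sup_t\xi_t^2\le Ca^2d\log(2a'/a). \tag{11}$$

Put $k\equiv\lfloor\ell/3\rfloor$. Let $\widehat F$ be the average of the first $k$ scenario maps, and let $H\equiv\widehat F-F$. Consider the process $w^T(H(x)-H(x'))$, indexed by $\|w\|\le1$ and $\|x-x'\|\le\delta\le1$. By Hoeffding's lemma, (11) applies with $d=3n$, $a=L\delta/\sqrt k$ and $a'=2L/\sqrt k$. Hence, for a small enough $\delta=\delta(n,L)$, the operator $\Pi$ of Sect. 3.1 satisfies
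$$\mathbb E\max_x\|H(x)-\Pi H(x)\|^2\le1/k .$$
The nodes can be chosen with $J$ bounded in terms of $n$ and $L$.

Fix a dense sequence in $C(X;\mathbb R^n)$. Let $b$ be its first member within $k^{-1/2}$ of $\widehat F-\Pi\widehat F$. This rounding only serves to make the estimator measurable. The map $F'\equiv b+\Pi F$ satisfies
$$\mathbb E\max_x\|F'(x)-F(x)\|^2\le4/k . \tag{12}$$

It remains to deal with $\Pi F$. Let $\mathcal B\subset\mathbb R^{nJ}$ be the symmetric convex body of $L$-Lipschitz maps on the nodes that are bounded in norm by one. The convex hull of a $1/2$-net of $\mathcal B$, in the norm defined by $\mathcal B$, contains $\mathcal B/2$. So there are $g_1,\dots,g_m\in2\mathcal B$, with $m\le5^{nJ}$, whose convex hull contains $\mathcal B$.

Restrict each of the next $2k$ scenario maps to the nodes, and write it measurably as a convex combination of the $g_i$. Draw an index according to the weights. The indices are independent, with a common law $p$ satisfying
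$$F'=b+\sum_ip_i\,\Pi g_i .$$
Choose $\ell_0$ so that $k\ge32m\log 2m$, and apply Lemma 4.

Given $(b,\bar p)$, (10) rescales to model (2) for $F'$. Its noise field is
$$16\sum_i\sqrt{\bar p_i/k}\;Z_i\,\Pi g_i .$$
Since $\|g_i\|\le2$ and $\sum_i\bar p_i=3$, we have $\sigma^2\le C/k$. The norm of this field is largest at a node. Applying (11) to its inner products with unit vectors at the nodes gives $\Gamma^2\le Cn\log(2L)/k$.

Theorem 2 now provides an estimator with mean squared residual at most $C\sqrt{n\log 2L}/k$ for $F'$ under the Gaussian law. Pass from $F'$ to $F$ by (1) and (12). The event on which (10) fails adds at most $24/k$, because $r(\cdot;F)\le1$. □

**Remark 2** The threshold $\ell_0$ in this proof is doubly exponential in $n\log(2nL)$. Theorem 5 is therefore a statement about the leading asymptotic constant, uniformly over the class. Theorems 1–3 and 4(a) have no threshold.

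## 5 A game in which sample averaging pays the uniform error

This section shows that the preceding bounds are not attained by solving the sampled game, whichever equilibrium is selected.

Player 1 chooses $y\in[-m^{-1/2},m^{-1/2}]^m$, and player 2 chooses $z\in[-1,1]$. Their costs in scenario $\omega\in\mathbb R^m$ are
$$-\frac{y^T\omega}{\sqrt m}\qquad\text{and}\qquad\frac{z^2}2-z\,y^T\omega .$$
Thus $f=(-\omega/\sqrt m,\ z-y^T\omega)$. Consider three laws for $\omega$:

(i) the standard normal law;

(ii) the uniform law on $\{-1,1\}^m$;

(iii) the uniform law on the $2m$ signed coordinate vectors, multiplied by $\sqrt m$.

In case (i) the sample mean gives model (2) with $\sigma^2=2/\ell$. After the costs are divided by $3$, case (ii) falls under Theorem 4(a). With the same scaling, case (iii) falls under Theorem 4(b) with $2m$ scenarios, and under Theorem 5 with $n=m+1$ and $L=\sqrt n$.

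**Proposition 2** *Let $\ell\ge m$. In each of the three cases, every measurable choice $\widehat x$ of an equilibrium of the sample average game satisfies*
$$\mathbb E\,r(\widehat x;F)^2\ge\frac m{16\ell},\qquad\mathbb E\,\chi_c(\widehat x)\ge\frac m{32(1+c)\ell}.$$

*Proof* Since $\mathbb E\omega=0$, we have $F=(0,z)$, $r=|z|$ and $\chi_c=z^2/(2(1+c))$.

Let $\bar\omega$ be the sample mean, and put $S\equiv\|\bar\omega\|_1/\sqrt m$. In the sampled game, every best response of player 1 has $y^T\bar\omega=S$. So every equilibrium has
$$z=\min\{1,S\}\ge S-S^2/4 .$$
Each variable $\sqrt\ell\,\bar\omega_j$ has second moment one and fourth moment at most $4$. By Hölder's inequality, its mean absolute value is at least $1/2$. Hence $\mathbb ES\ge\frac12\sqrt{m/\ell}$, while $\mathbb ES^2\le\mathbb E\|\bar\omega\|^2=m/\ell$. Since $m\le\ell$, it follows that $\mathbb Ez\ge\frac14\sqrt{m/\ell}$. Jensen's inequality gives both claims. □

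In this game the bias could be removed by giving the two players separate samples, because player 1 ignores player 2. When the players react to each other, each strategy depends on both samples, and that argument fails. Theorems 1–5 place no restriction on such feedback.

Three questions remain open. We do not know whether $C\sigma^2$ is always attainable in model (2); by Theorem 3 it is when boundedly many parameters act at each point. We do not know whether $\ell_0$ in Theorem 5 can be made polynomial in $n$. Finally, we do not know whether the bound of Theorem 1 can be reached efficiently, given an oracle that solves deterministic games.

## References

1. Blahut, R.E.: Computation of channel capacity and rate-distortion functions. IEEE Trans. Inf. Theory **18**, 460–473 (1972)
2. Carmon, D., Livni, R., Yehudayoff, A.: The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398 (2023)
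3. Carter, A.V.: Deficiency distance between multinomial and multivariate normal experiments. Ann. Stat. **30**, 708–730 (2002)
4. Davis, D., Drusvyatskiy, D., Jiang, L.: Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632 (2023)
5. Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Preserving statistical validity in adaptive data analysis. In: Proc. 47th ACM Symposium on Theory of Computing, pp. 117–126 (2015)
6. El Alaoui, A., Montanari, A.: An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory **68**, 7423–7426 (2022)
7. Eldan, R.: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields **176**, 737–755 (2020)
8. Elder, S.: Challenges in Bayesian adaptive data analysis. arXiv:1604.02492 (2016)
9. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
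10. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
11. Gürkan, G., Özge, A.Y., Robinson, S.M.: Sample-path solution of stochastic variational inequalities. Math. Program. **84**, 313–333 (1999)
12. Gürkan, G., Pang, J.S.: Approximations of Nash equilibria. Math. Program. **117**, 223–253 (2009)
13. Juditsky, A., Nemirovski, A., Tauvel, C.: Solving variational inequalities with stochastic mirror-prox algorithm. Stoch. Syst. **1**, 17–58 (2011)
14. Lieb, E.H.: Convex trace functions and the Wigner–Yanase–Dyson conjecture. Adv. Math. **11**, 267–288 (1973)
15. Lindsay, B.G.: The geometry of mixture likelihoods: a general theory. Ann. Stat. **11**, 86–94 (1983)
16. Lou, M., Bresler, G., Pananjady, A.: Computationally efficient reductions between some statistical models. arXiv:2402.07717 (2024)
17. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: Proc. 48th IEEE Symposium on Foundations of Computer Science, pp. 94–103 (2007)
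18. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. **19**, 1574–1609 (2009)
19. Russo, D., Zou, J.: How much does your data exploration overfit? Controlling bias via information usage. IEEE Trans. Inf. Theory **66**, 302–323 (2020)
20. Shapiro, A., Xu, H.: Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation. Optimization **57**, 395–418 (2008)
21. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes. Springer, Berlin (2014)
22. Tropp, J.A.: Freedman's inequality for matrix martingales. Electron. Commun. Probab. **16**, 262–270 (2011)
23. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
24. Xiao, Z., Shanbhag, U.V.: Computing equilibria in stochastic nonconvex and non-monotone games via gradient-response schemes. arXiv:2504.14056 (2025)
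25. Xu, H., Zhang, D.: Stochastic Nash equilibrium problems: sample average approximation and applications. Comput. Optim. Appl. **55**, 597–645 (2013)
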